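\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\I}{\mathbb{I}_t}
\newcommand{\F}{\mathbb{F}_p}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wh}{\widehat}

\title{Slices Versus Products in Matrix Multiplication\\
Computed via Integer Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ootomo, Ozaki, and Yokota [\textit{Int.~J.~High Perform.~Comput.~Appl.}, 38 (2024), pp.~297--313] emulate a floating-point matrix product by cutting each factor into $s$ integer slices and computing $s(s+1)/2$ products of slices.
Variants based on residues need only about $2s$ products, but they also need about $2s$ slices.
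We ask how many extra slices it takes to escape the quadratic count without losing accuracy.
For arbitrary entrywise slicings with sufficiently wide slices and inner dimension at least three, we prove that $s(s+1)/2$ products are necessary if one factor has $s$ slices, and that the optimal number has order $s^2/(\rho+1)$ if that factor has $s+\rho<2s$ slices and the other is unrestricted.
We then show that doubling the slices is not necessary.
For slices of two or more bits and inner dimension at most $s^{\log s}$, appending $o(s)$ \emph{check slices} to each factor allows the product of the sliced matrices to be recovered exactly from $s^{1+o(1)}$ integer products.
In contrast, for large inner dimension, $O(\sqrt s)$ check slices save at most a constant factor.
The almost linear schemes are asymptotic in $s$ and are not intended for binary64.
\end{abstract}

\section{Introduction}

Current accelerators multiply matrices of small integers far faster than matrices of binary64 numbers: on the NVIDIA B200, the two peak rates differ by a factor of more than 100~\cite{adfmt}.
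It can therefore pay to replace one floating-point matrix product by many integer ones.

The best known way of doing so goes back to Ozaki, Ogita, Oishi, and Rump~\cite{ooor} and was adapted to integer units by Ootomo, Ozaki, and Yokota~\cite{ooy}.
After scaling, the entries of $A$ and $B$ are cut into $s$ digits, and the digits in the same position form a matrix called a \emph{slice}.
A triangle of $s(s+1)/2$ products of slices is then computed, and these can be summed exactly along the diagonals of the triangle~\cite{uoi}.
Abdelfattah, Dongarra, Fasi, Mikaitis, and Tisseur~\cite{adfmt} analyze the method with $s_A$ slices for $A$ and $s_B$ for $B$, and they express its cost as a function $\chi(s_A,s_B)$ of these two numbers.
They also show that badly scaled matrices call for many slices, and then the quadratic growth of $\chi(s,s)=s(s+1)/2$ becomes the main obstacle.

The known remedies use more slices.
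The Ozaki scheme II~\cite{oui} replaces digits by residues.
As long as enough coprime moduli fit the integer format, it needs about $2s$ products and about $2s$ slices of each factor.
Schemes of Karatsuba type behave similarly: Hayashi et al.~\cite{awe} reduce nine products to six, and note that the slices per factor go from three to six.
Every slice has to be generated, which can be a leading cost~\cite{bgc}, and it takes up memory if it is kept for reuse.

This suggests treating the numbers of slices as a budget.
\emph{If the slices may be any functions of the entries, what is the least number of products for given $s_A$ and $s_B$? In particular, is the triangle optimal for $s$ slices, and must the slices be doubled to avoid a quadratic count?}
We have not found this question in the literature.
The closest work, by Mazumder, Calotoiu, and Hoefler~\cite{mch}, bounds the number of products from below but does not limit the number of slices.

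Our answer, summarized in Table~\ref{tab:results}, has two parts.
In section~\ref{sec:lower} we show that, for wide slices, no entrywise slicing improves on the triangle without extra slices, and we determine up to a constant what extra slices of one factor can buy.
In section~\ref{sec:upper} we show that, as $s\to\infty$, a vanishing fraction of extra slices brings the exponent down from two to one.
One can even keep the usual slices and recover all their diagonal sums exactly.

\begin{table}[ht]
\centering\small
\caption{Least number of products for entrywise schemes that meet the error bound~\eqref{eq:acc} of the triangular scheme with $s$ digits. Slices have $t+1\ge2$ bits, $k$ is the inner dimension, and $\gamma>0$ is arbitrary. In rows three and four the usual slices are kept and their diagonal sums are recovered exactly.}
\label{tab:results}
\medskip
\begin{tabular}{llll}
\toprule
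Slices & Products & Assumptions & Result\\
\midrule
$s_A=s$, any $s_B$ & $s(s+1)/2$ & $k\ge3$, $2^{t+1}>(18s)^s$ & Theorem~\ref{thm:lower}\\
$s_A=s+\rho$, any $s_B$ & $\Theta(s^2/(\rho+1))$ & $0\le\rho<s$, $k\ge3$, $t\ge t_0(s,k)$ & Corollary~\ref{cor:one}\\
$s_A=s_B=s+\rho$ & $\Omega(s^3/\rho^2)$ & $\sqrt s\le\rho\le s/4$, $k>4^{t+2}s^2$ & Theorem~\ref{thm:sqrt}\\
$s_A=s_B=s+o(s)$ & $s^{1+o(1)}$ & $k\le s^{\log s}$, $s\to\infty$, suitable $o(s)$ & Theorem~\ref{thm:main}\\
$s_A=s_B=s+s^{1-\delta(\gamma)}$ & at most $s^{1+\gamma}$ & $k\le s^{\log s}$, $s\ge s_0(\gamma)$ & Theorem~\ref{thm:power}\\
\bottomrule
\end{tabular}
\end{table}

\section{Integer arithmetic and slicing schemes}

Let $t\ge1$ and $\beta=2^{t+1}$, and let $\I=\{-\beta/2,\dots,\beta/2-1\}$ be the two's complement format with $t+1$ bits.
The sums $\sum_{j=0}^{\nu-1}c_j\beta^j$ with $c_j\in\I$ are $\beta^\nu$ consecutive integers, and they include every integer of magnitude at most $\beta^\nu/4$.
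We assume that products of matrices over $\I$ are computed exactly.
We denote by $k$ the inner dimension of $AB$; the outer dimensions play no role.
Logarithms without a subscript are natural.

\paragraph{Digit slices}
The series $x=\sum_{\ell\ge0}x_\ell\beta^{-\ell-1}$ with digits $x_\ell\in\I$ fill the interval
\[
J=[-\mu,1-\mu],\qquad \mu=\frac{\beta}{2\beta-2}\le\frac23 .
\]
We fix one expansion for each $x\in J$, the terminating one if there is one, and we suppose that $A$ and $B$ have been scaled to have entries in $J$.
The digits in position $\ell$ form the \emph{digit slices} $A_{(\ell)}$ and $B^{(\ell)}$.
As in~\cite{sabb}, they use all $t+1$ bits.
The \emph{diagonal sums} of the first $s$ slices are
\[
C_K=\sum_{\substack{\ell+\ell'=K\\0\le\ell,\ell'<s}}A_{(\ell)}B^{(\ell')},\qquad 0\le K\le 2s-2 .
\]
Together they give the exact product of the truncated matrices.

The \emph{triangular scheme} returns $\wh C=\sum_{K<s}\beta^{-K-2}C_K$ and uses $s(s+1)/2$ products.
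The part of an expansion from position $j$ onwards is at most $\mu\beta^{-j}$ in magnitude.
Each scalar product therefore incurs an error of at most $(s\mu/2+\mu^2)\beta^{-s}$, and
\begin{equation}\label{eq:acc}
\max_{i,j}\,\lvert(\wh C-AB)_{ij}\rvert\le ks\beta^{-s}.
\end{equation}

\paragraph{General schemes}
A \emph{scheme} for inner dimension $k$ consists of functions
\[
f_1,\dots,f_{s_A},\ g_1,\dots,g_{s_B}\colon J\to\I,
\]
a set $E$ of pairs $(i,j)$, and a \emph{decoder}.
The slices are $f_i(A)$ and $g_j(B)$, with the functions applied entrywise.
The scheme computes the $N=|E|$ products $f_i(A)g_j(B)$ for $(i,j)\in E$, and the decoder obtains each entry of $\wh C$ from the corresponding entries of these products.
The functions and the decoder are arbitrary.
A scheme is \emph{$s$-accurate} if~\eqref{eq:acc} holds for all $A$ and $B$ with entries in $J$.

We say that a scheme \emph{has $\rho$ check slices} if the slices of each factor are its first $s$ digit slices and at most $\rho$ others, and if the products in $E$ determine $C_0,\dots,C_{s-1}$ entry by entry.
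Such a scheme can reproduce the output of the triangular scheme exactly.

\section{Lower bounds}\label{sec:lower}

Both of our lower bounds rest on one operation.
Suppose that a row of $A$ holds $x,x'$ in two positions where a column of $B$ holds $y,y'$.
An \emph{exchange} swaps $y$ and $y'$.
It decreases the exact inner product by $(x-x')(y-y')$, and it decreases the corresponding entry of $f_i(A)g_j(B)$ by
\begin{equation}\label{eq:exchange}
\bigl(f_i(x)-f_i(x')\bigr)\bigl(g_j(y)-g_j(y')\bigr).
\end{equation}
In our test vectors all remaining positions, of which there is at least one, hold $-\mu$.
The vectors are thus already scaled to fill $J$.

\subsection{General results on arbitrary slices}

Let $d_i$ be the number of products in which $f_i$ appears, and let $d(S)=\sum_{i\in S}d_i$.
We first show that slices that appear in few products cannot have much influence on the value of an entry.

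\begin{lemma}\label{lem:exchange}
Let $k\ge3$, and suppose that the error of a scheme is always at most $k\epsilon$ in each entry.
If $f_i(x)=f_i(x')$ for all $i\notin S$, then $|x-x'|\le8\epsilon\beta^{d(S)}$.
\end{lemma}

\begin{proof}
At most $d(S)$ of the functions $g_j$ are paired with an index in $S$.
Among $\beta^{d(S)}+1$ equispaced points spanning $J$, there are two, $y$ and $y'$, on which all these functions agree, and $|y-y'|\ge\beta^{-d(S)}$.
Then~\eqref{eq:exchange} vanishes for every $(i,j)\in E$.
Place $\lfloor(k-1)/2\rfloor\ge k/4$ copies of $x,x'$ in a row of $A$, opposite as many copies of $y,y'$ in a column of $B$.
Exchanging all of them does not change the output, so $(k/4)|x-x'||y-y'|\le2k\epsilon$.
\end{proof}

The quantity $\sigma$ in the next theorem measures how much more the slices of $A$ can hold than the accuracy requires.

\begin{theorem}\label{thm:lower}
Under the assumptions of Lemma~\ref{lem:exchange}, let $\sigma=s_A+\log_\beta(18\epsilon)$.
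\begin{enumerate}
\item[(a)] If $\sigma<1/s_A$, then $N\ge s_A(s_A+1)/2$.
\item[(b)] If $\sigma<s_A/2$, then $N\ge s_A^2/(16\sigma+8)$.
\end{enumerate}
In particular, if $k\ge3$ and $\beta>(18s)^s$, then every $s$-accurate scheme with $s_A=s$ computes at least $s(s+1)/2$ products, however large $s_B$ is.
\end{theorem}

\begin{proof}
Let $X$ be uniformly distributed on $\{0,1,\dots,\lfloor1/(9\epsilon)\rfloor\}$.
Write $f_S$ for the values at $-\mu+9\epsilon X$ of the functions with index in $S$, and $f_{-S}$ for the values of the others.
By Lemma~\ref{lem:exchange}, two values of $X$ with the same $f_{-S}$ differ by less than $\beta^{d(S)}$.
The case $S=\emptyset$ shows that all the slices together determine $X$.
With entropies in base $\beta$, we have $s_A\ge H(X)\ge-\log_\beta(9\epsilon)$, so $\sigma>0$.

Let $S_1,\dots,S_j$ be disjoint sets, let $D=\max_i d(S_i)$, and let $Z=\lfloor X/\beta^D\rfloor$.
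Once $f_{-S_i}$ is known, $Z$ can take at most two values.
Hence
\[
H(f_{S_i}\mid f_{-S_i},Z)=H(X\mid f_{-S_i},Z)\ge H(X)-(s_A-|S_i|)-\log_\beta2\ge|S_i|-\sigma .
\]
The left-hand side is at most $H(f_{S_i}\mid f_{S_1},\dots,f_{S_{i-1}},Z)$.
Summing by the chain rule, as in the proof of Han's inequality~\cite{han}, gives
\begin{equation}\label{eq:groups}
\sum_{i=1}^j(|S_i|-\sigma)\le H(X\mid Z)\le\max_{i\le j}d(S_i).
\end{equation}

Now order the slices so that $d_1\le\dots\le d_{s_A}$.
With $S_i=\{i\}$, inequality~\eqref{eq:groups} reads $d_j\ge j(1-\sigma)$.
In case (a) this exceeds $j-1$, so $d_j\ge j$, and we sum over $j$.

In case (b), let $w=\lfloor2\sigma\rfloor+1\le s_A$ and $M=\lfloor s_A/w\rfloor\ge1$, and let $S_1,\dots,S_M$ be consecutive runs of $w$ indices.
Then~\eqref{eq:groups} gives $d(S_j)\ge jw/2$, so that
\[
N\ge\frac{wM(M+1)}4\ge\frac{w(M+1)^2}{8}\ge\frac{s_A^2}{8w}\ge\frac{s_A^2}{16\sigma+8}.
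\]
The last claim is (a) with $\epsilon=s\beta^{-s}$, for which $\sigma=\log_\beta(18s)$.
\end{proof}

The slices in~\cite{adfmt,ooy} each repeat the sign, and the error is then bounded with $\epsilon=(s+1)2^{-st}$.
This gives $\sigma=(s+\log_2(18s+18))/(t+1)$, so for large $t$ the count $\chi(s,s)$ is optimal at that accuracy too.

\subsection{Different numbers of slices for the two factors}

If only the slices of $A$ are limited, part (b) is attained up to a constant by a simple hybrid of digits and residues.

\begin{corollary}\label{cor:one}
Fix $s\ge1$ and $k\ge3$.
For all sufficiently large $t$ and all integers $0\le\rho<s$, the least $N$ over the $s$-accurate schemes with $s_A\le s+\rho$ and unrestricted $s_B$ satisfies
\[
\frac{s^2}{16(\rho+1)}\le N\le\frac{12s^2}{\rho+1}.
\]
\end{corollary}

\begin{proof}
By adding unused slices we may assume that $s_A=s+\rho$.
If $\beta>(18s)^2$, then $\sigma<\rho+1/2\le s_A/2$, and Theorem~\ref{thm:lower}(b) gives the lower bound.

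For $\rho\le1$ the triangular scheme meets the upper bound.
For $\rho\ge2$, read the first $s$ digits of each entry of $A$ as one integer, and cut those of $B$ into $\lceil s/(\rho-1)\rceil$ integers of at most $\rho-1$ digits.
Each of the resulting matrix products has entries of magnitude at most $k\beta^{s+\rho-1}$.
For large $t$ there are $s+\rho$ primes in $(\beta/2,\beta]$, and their product exceeds twice this bound.
We use as slices the residues modulo these primes, represented in $\I$.
The Chinese remainder theorem recovers the exact product of the truncated matrices, whose error is at most $2\mu^2k\beta^{-s}\le k\beta^{-s}$.
The same $s+\rho$ slices of $A$ serve for all pieces of $B$, and $N=(s+\rho)\lceil s/(\rho-1)\rceil\le12s^2/(\rho+1)$.
\end{proof}

\subsection{Digit slices with few check slices}

If both factors keep their digit slices and have few others, many more products are needed.
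The partition into intervals and residue classes in the next proof is borrowed from the work of Goldreich and Tal on Toeplitz matrices~\cite{gt}.

\begin{theorem}\label{thm:sqrt}
Let $\rho$ be an integer with $\sqrt s\le\rho\le s/4$, and let $k>4s^2\beta^2$.
Every scheme with $\rho$ check slices has $N\ge s^3/(4096\rho^2)$.
\end{theorem}

\begin{proof}
Let $b=2\rho$ and $w=\lfloor s/(2b)\rfloor\ge1$, so that $s/(4b)\le w\le b$.
Partition the digit positions $0,\dots,wb-1$ into $w$ intervals of length $b$, and also into the $w$ residue classes modulo $w$.
For some interval $P$ and some class $Q$, the number $N'$ of computed products $A_{(\ell)}B^{(\ell')}$ with $(\ell,\ell')\in P\times Q$ is at most $N/w^2$.

Of the $\beta^{2\rho}$ numbers whose digits vanish outside $P$, at least $\beta^\rho$ have the same values in the check slices of $A$.
Call this set $\mathcal X$, and let $P'$ consist of the positions at which some two elements of $\mathcal X$ first differ.
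An element of $\mathcal X$ is determined by its digits in $P'$, so $|P'|\ge\rho$.
Define $\mathcal Y$ and $Q'\subseteq Q$ in the same way for $B$.
An integer can be written as $\ell+\ell'$ with $(\ell,\ell')\in P\times Q$ in at most $\lceil b/w\rceil\le2b/w$ ways, whence
\[
M:=|P'+Q'|\ge\frac{\rho^2w}{2b}=\frac{bw}{8}\ge\frac s{32}.
\]
All elements of $P'+Q'$ are smaller than $s$, so $M\le s$.

For each $K\in P'+Q'$, choose $x,x'\in\mathcal X$ and $y,y'\in\mathcal Y$ whose first differing positions add up to $K$.
The corresponding exchange alters $C_K$ but not $C_0,\dots,C_{K-1}$.
The $M$ exchanges therefore change $(C_0,\dots,C_{s-1})$ by linearly independent vectors.
By~\eqref{eq:exchange}, they affect only the $N'$ products above, each by less than $\beta^2$.

Place $\lambda=2s\beta^2$ copies of each quadruple in a row of $A$ and a column of $B$, which takes $2M\lambda<k$ positions.
By exchanging between $0$ and $\lambda$ copies of each, we obtain $(\lambda+1)^M$ different tuples of diagonal sums.
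Meanwhile each of the $N'$ products takes at most $2M\lambda\beta^2+1\le(\lambda+1)^2$ values.
Thus $N'\ge M/2\ge s/64$, and the claim follows from $N\ge w^2N'$ and $w\ge s/(8\rho)$.
\end{proof}

In particular, for such $k$ and any number $O(\sqrt s)$ of check slices, the number of products remains of order $s^2$.

\section{Skipping almost all products}\label{sec:upper}

The diagonal sums are a convolution of digits, which a Fourier matrix $F$ turns into a pointwise product.
If every row of $F$ had only $D$ nonzero entries, then each pointwise product would expand into $D^2$ products of digits, and there would be no need to store any Fourier coefficient.
Fourier matrices are dense, but Alman and Williams~\cite{aw} and Dvir and Liu~\cite{dl} discovered that they are sums $S+L$ of a sparse matrix and a matrix of low rank.

That fact does not suffice on its own.
If we stored the few linear forms that describe $L$, each might have to be multiplied by every digit slice, and the count would stay close to quadratic.
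We use the check slices to make the term $L$ vanish instead.
The argument relates to earlier work as follows.
\begin{itemize}
\item Section~\ref{sec:fourier} is a version of the argument of Dvir and Liu. We include a proof because we need bounds that are uniform over prime fields that grow with the matrix.
\item The principle that a little redundancy can make evaluation local is known. It underlies multiplicity codes~\cite{ksy}, its link with sparse plus low-rank splittings is studied in~\cite{dgw}, and the recent preprint~\cite[App.~C]{paging} obtains short linear recoveries with few auxiliary forms from the ideas of~\cite{dl}. In section~\ref{sec:cancel} we derive the form that we need, by a method that applies to any given splitting.
\item Sections~\ref{sec:check} and~\ref{sec:power} convert this into schemes for integers. Elements of the field are wider than the slices, so it is essential that only the check slices store them.
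\end{itemize}

\subsection{Splitting Fourier matrices}\label{sec:fourier}

Let $G$ be an abelian group of order $n$, and let $p$ be a prime congruent to $1$ modulo the exponent of $G$.
The \emph{Fourier matrix} $F$ of $G$ has as its rows the $n$ characters of $G$ with values in the field $\F$.
It is invertible, and it maps products in the group algebra $\F[G]$ to Hadamard products.
For the cyclic group $\Z_v$ it is $F_v=(\zeta^{ab})_{0\le a,b<v}$, where $\zeta$ has order $v$.

We call a matrix \emph{$(R,D)$-split} if it equals $S+L$, where $L$ has rank at most $R$ and $S$ has at most $D$ nonzero entries in each row.
Submatrices inherit this property.
In a Kronecker product of square matrices, the values of $D$ multiply and the ratios of $R$ to the order add, because $M\otimes M'-S\otimes S'=L\otimes M'+S\otimes L'$.

\begin{lemma}\label{lem:power}
Let $v\ge2$, $r\ge1$, and $\lambda\ge1$, and let $p\equiv1\pmod{2v}$ with $p\ge2vr$.
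With $d=\lfloor3v\sqrt{r\lambda}\rfloor$, the matrix $F_v^{\otimes r}$ is $(R,D)$-split for
\[
R=2\exp(-\lambda)\,v^r,\qquad D=\sum_{j\le d}\binom rj(v-1)^j\le(rv)^d .
\]
\end{lemma}

\begin{proof}
Let $\xi=\zeta^{(v+1)/2}$ if $v$ is odd, and let $\xi$ be any square root of $\zeta$ if $v$ is even.
Then $\xi^{a^2}$ depends only on $a$ modulo $v$, and $\zeta^{ab}=\xi^{a^2}\xi^{-(a-b)^2}\xi^{b^2}$.
Up to diagonal scalings, $F_v$ is thus the circulant $M=(\xi^{-(a-b)^2})$.
Completing the square shows that $M$ has the eigenvalue $\Gamma\xi^{u^2}$ on the vector $(\zeta^{ub})_b$, where $\Gamma=\sum_c\xi^{-c^2}$.
The eigenvalues of $M^{\otimes r}$ are therefore
\[
\Gamma^r\xi^{Q(u)},\qquad Q(u)=\sum_{j=1}^r(u_j^2\bmod 2v),\qquad u\in\{0,\dots,v-1\}^r .
\]
By Hoeffding's inequality, $Q(u)$ lies within $v\sqrt{2r\lambda}$ of its mean for all but $R$ values of $u$.
This range contains at most $d+1$ integers of $[0,2vr)$, and they are distinct modulo $p$.
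Let $P$ be a polynomial of degree at most $d$ with $P(j)=\Gamma^r\xi^j$ at these integers $j$.

Let $\mathcal Q$ be the matrix with the same eigenvectors and with eigenvalues $Q(u)$.
Then $M^{\otimes r}-P(\mathcal Q)$ has rank at most $R$.
Moreover, $\mathcal Q$ is a sum of $r$ matrices that each act on a single Kronecker factor.
An entry of $P(\mathcal Q)$ therefore vanishes if its two indices differ in more than $d$ coordinates.
\end{proof}

For cyclic groups we use special orders.
Call an odd prime $q\le\theta$ \emph{$\theta$-good} if no prime factor of $q-1$ exceeds $\theta^{0.3}$.
Baker and Harman~\cite{bh} proved that, for an absolute constant $c_0$ and all large $\theta$, there are at least $\theta/(\log\theta)^{c_0}$ such primes.

\begin{lemma}\label{lem:cyclic}
Let $\theta$ be sufficiently large, let $n>1$ be a product of distinct $\theta$-good primes, and let $p\equiv1\pmod{2n\varphi(n)}$, where $\varphi$ is Euler's function.
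Then $F_n$ is $\bigl(n\exp(-\theta^{0.03}),\exp(\theta^{0.971})\bigr)$-split.
\end{lemma}

\begin{proof}
The group $U$ of units modulo $n$ is a product $\prod_v\Z_v^{r_v}$ over prime powers $v$.
Each factor $\Z_v$ comes from a different prime $q\le\theta$ with $v\mid q-1$, so $r_v\le\theta/v$.
The Fourier matrix of $U$ is the symmetric matrix $F_U=\bigotimes_vF_v^{\otimes r_v}$.

To the factors with $v\le\theta^{0.3}$ we apply Lemma~\ref{lem:power} with $\lambda=\theta^{0.04}$, which is allowed since $p>2v^{r_v}\ge2vr_v$.
Each has $d\le3\sqrt{\lambda\theta v}$, and these values sum to at most $3\theta^{0.97}$.
The remaining $v$ are proper prime powers, of which there are $O(\sqrt z)$ up to $z$.
For them $\sum r_v\le\theta\sum1/v=O(\theta^{0.85})$, and we keep these factors dense.
Thus $F_U$ is $(R_0,D_0)$-split with
\[
R_0=2\theta n\exp(-\theta^{0.04}),\qquad \log D_0=O(\theta^{0.97}\log\theta).
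\]
For any function $\phi$ on $U$, expansion in characters writes the matrix $(\phi(uu'))_{u,u'\in U}$ as $F_U\Delta F_U$ with $\Delta$ diagonal.
Since $F_U\Delta F_U=S\Delta S+L\Delta F_U+S\Delta L$, this matrix is $(2R_0,D_0^2)$-split.

Each residue $a$ modulo $n$ equals $cu$ with $c=\gcd(a,n)$ and $u\in U$.
If we group the rows and columns of $F_n$ by $c$, then the block $(c,c')$ is a submatrix of $(\zeta^{cc'uu'})_{u,u'}$, and so it is $(2R_0,D_0^2)$-split.
Let $\kappa=\lceil2\theta^{0.03}\rceil$.
At most $\theta^\kappa$ divisors $c$ have fewer than $\kappa$ prime factors.
The residues that belong to the other divisors number at most
\[
\frac{n}{\kappa!}\Bigl(\sum_{q\mid n}\frac1q\Bigr)^{\kappa}\le n\Bigl(\frac{3\log\theta}{\kappa}\Bigr)^{\kappa}\le n\exp(-\kappa),
\]
and we move their rows and columns into the low-rank term.
The total rank is at most $2n\exp(-\kappa)+2\theta^{2\kappa}R_0$, and each row keeps at most $\theta^\kappa D_0^2$ nonzero entries.
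For large $\theta$ these are within the stated bounds.
\end{proof}

\subsection{Removing the low-rank term}\label{sec:cancel}

Let $F=S+L$ be the Fourier matrix of $G$.
We cannot simply require the data to lie in the kernel of $L$, as this may constrain digits that we are not free to choose.
We will spread the constraints evenly by using the symmetries of $F$.

Let $\mathcal T$ be the finite group of matrices generated by the translations of $G$ and the pointwise multiplications by characters.
It has no invariant subspace other than $0$ and $\F^n$.
Indeed, the characters span the diagonal matrices, so an invariant subspace is spanned by coordinate vectors, and the translations permute these transitively.
Conjugation by $F$ exchanges the two kinds of generators, so both $T$ and $FTF^{-1}$ have one nonzero entry per row and column for every $T\in\mathcal T$.
Consequently
\begin{equation}\label{eq:twist}
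LTw=0\quad\Longrightarrow\quad Fw=S_Tw,\qquad S_T:=(FTF^{-1})^{-1}ST,
\end{equation}
and $S_T$ has the same bound on its nonzero entries per row as $S$.

The next lemma imposes constraints of this form at many points on a polynomial of low degree.
The column operations in its proof are those that Beckermann and Labahn use for Pad\'e approximation~\cite{bl}.
What we add is a choice of symmetries that keeps the degrees balanced.

\begin{lemma}\label{lem:spread}
Let $L$ have rank $R$, and let $z_1,\dots,z_m\in\F$ be distinct.
There are $T_1,\dots,T_m\in\mathcal T$ such that for all $w_1,\dots,w_m\in\F^n$ the equations
\[
LT_i\,\pi(z_i)=LT_iw_i,\qquad i=1,\dots,m,
\]
have a solution $\pi\in\F[z]^n$, depending linearly on the $w_i$, of degree less than $\lfloor\log_2n+2mR/n\rfloor$.
\end{lemma}

\begin{proof}
We first show, by a standard submodularity argument, that for $T$ uniformly distributed in $\mathcal T$ and every subspace $V$,
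\begin{equation}\label{eq:average}
\mathbb E\dim(LTV)\ge\frac Rn\dim V .
\end{equation}
Let $\psi(V)$ be the left-hand side minus the right-hand side.
It is invariant under $\mathcal T$ and satisfies $\psi(V+V')+\psi(V\cap V')\le\psi(V)+\psi(V')$.
The sum of all its minimizers is therefore an invariant minimizer, and hence equals $0$ or $\F^n$.
As $\psi$ vanishes on both, \eqref{eq:average} follows.

We now construct the $T_i$ in turn, together with an $n\times n$ polynomial matrix $P(z)$ and integers $e_1,\dots,e_n$.
After step $i$, the following will hold.
\begin{enumerate}
\item[(i)] Column $a$ of $P$ has degree at most $e_a$, and the coefficients of $z^{e_a}$ in the columns $a=1,\dots,n$ form a basis of $\F^n$.
\item[(ii)] $LT_jP(z_j)=0$ for $j\le i$, and $\det P$ has no roots other than $z_1,\dots,z_i$.
\item[(iii)] $\sum_a2^{e_a}\le n(1+R/n)^i$.
\end{enumerate}
We start with the identity matrix and $e_a=0$.

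At step $i$, sort the columns so that $e_1\le\dots\le e_n$, and let $V_a$ be the span of the first $a$ columns of the invertible matrix $P(z_i)$.
Given $T$, call $a$ a \emph{pivot} if $\dim(LTV_a)>\dim(LTV_{a-1})$.
Summation by parts gives
\[
\sum_{a\text{ pivot}}2^{e_a}=R\,2^{e_n}-\sum_{a<n}\dim(LTV_a)\,(2^{e_{a+1}}-2^{e_a}).
\]
By~\eqref{eq:average}, the mean of this sum is at most $(R/n)\sum_a2^{e_a}$.
Choose $T_i$ for which the sum does not exceed its mean.
From each column that is not a pivot, subtract the constant combination of earlier pivot columns that makes its value at $z_i$ lie in the kernel of $LT_i$.
Then multiply each pivot column by $z-z_i$ and increase its $e_a$ by one.
The leading coefficients undergo a unit triangular transformation and $\det P$ is multiplied by $(z-z_i)^R$, so (i)--(iii) are preserved.

At the end, (iii) gives $\max_ae_a\le\lfloor\log_2n+2mR/n\rfloor$.
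Start from the Lagrange interpolant $\pi$ with $\pi(z_i)=w_i$.
As long as its degree $d$ is at least $\max_ae_a$, property (i) lets us cancel its leading coefficient with a combination of the columns of $P$, column $a$ being multiplied by $z^{d-e_a}$.
By (ii), the equations remain satisfied.
They are thus solvable with the stated degree for all right-hand sides, and choosing solutions on a basis makes the dependence linear.
\end{proof}

A polynomial in $\F[G][z]$ has one coefficient in $\F$ for each power of $z$ and each $a\in G$.
We say that this coefficient is \emph{attached to $a$}.

\begin{proposition}\label{prop:sparse}
Suppose that $F$ is $(R,D)$-split, that $p>6h$, and that
\[
e:=\lfloor\log_2n+12hR/n\rfloor\le h .
\]
There are a linear map $X\mapsto\pi_X$, from the polynomials in $\F[G][z]$ of degree less than $h$ to those of degree less than $e$, and a set $\mathcal E\subseteq G\times G$ of at most $6hnD^2$ pairs, with the following property.
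Each coefficient of $XY$ is a fixed linear combination of products of a coefficient of $X$ or $\pi_X$ attached to $a$ and a coefficient of $Y$ or $\pi_Y$ attached to $a'$, where $(a,a')\in\mathcal E$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:spread} with $m=6h$ distinct nonzero points and $w_i=-z_i^{-2h}X(z_i)$.
Call the solution $\pi_X$ and set
\[
\wh X=X+z^{2h}\pi_X .
\]
Then $LT_i\wh X(z_i)=0$, and likewise for $Y$, so~\eqref{eq:twist} yields
\begin{equation}\label{eq:pointwise}
F\bigl((\wh X\wh Y)(z_i)\bigr)=\bigl(S_{T_i}\wh X(z_i)\bigr)\circ\bigl(S_{T_i}\wh Y(z_i)\bigr),
\end{equation}
where $\circ$ is the Hadamard product.
Let $\mathcal E$ consist of the pairs $(a,a')$ such that some row of some $S_{T_i}$ is nonzero at both $a$ and $a'$.
The right-hand side of~\eqref{eq:pointwise} involves only products of the stated kind.
The polynomial $\wh X\wh Y$ has degree less than $6h$, so it is obtained linearly from the vectors~\eqref{eq:pointwise}.
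Its terms of degree less than $2h$ form $XY$.
\end{proof}

\subsection{Digit slices with check slices}\label{sec:check}

We can now prove our main result.
To bound $p$ we use Linnik's theorem~\cite[Chap.~18]{ik}: for an absolute constant $c_1$ and all $M\ge2$, the least prime congruent to $1$ modulo $M$ is at most $M^{c_1}$.

\begin{theorem}\label{thm:main}
There is an absolute constant $s_0$ such that for all $s\ge s_0$, $t\ge1$, and $k\le s^{\log s}$ there is a scheme with $\rho$ check slices that recovers all the diagonal sums $C_0,\dots,C_{2s-2}$ exactly from $N$ products, where
\[
\rho\le s\exp\bigl(-(\log s)^{0.02}\bigr),\qquad N\le s\exp\bigl((\log s)^{0.98}\bigr).
\]
\end{theorem}

\begin{proof}
\emph{Parameters.}
Let $\Lambda=\log s$, $\theta=\Lambda^{1.005}$, and $n_0=s\exp(-\Lambda^{0.03})$.
For large $s$ there are more than $\log_2s$ primes that are $\theta$-good, so some product $n$ of distinct ones lies in $[n_0,\theta n_0]$.
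Set $b=(n+1)/2$ and $h=\lceil s/b\rceil$.
Then
\[
hn\le3s,\qquad \theta^{-1}\exp(\Lambda^{0.03})\le h\le3\exp(\Lambda^{0.03}).
\]
Let $p$ be the least prime congruent to $1$ modulo $2n\varphi(n)ks\beta^2$.
It exceeds $6h$, and Linnik's theorem gives $\nu:=\lceil\log_\beta p\rceil=O(\Lambda^2)$, uniformly in $t$.
By Lemma~\ref{lem:cyclic}, $F_n$ is $(R,D)$-split with $R\le n\exp(-\Lambda^{0.03})$ and $D\le\exp(\Lambda^{0.976})$.
In Proposition~\ref{prop:sparse} we then have $e\le\log_2s+36$, so that $e\nu=O(\Lambda^3)$, which is at most $h$ for large $s$.

\emph{Slices.}
Take $G=\Z_n$, so that $\F[G]=\F[u]/(u^n-1)$.
With an entry whose first digits are $x_0,\dots,x_{s-1}$ we associate
\[
X=\sum_{j<h}\sum_{a<b}x_{bj+a}\,u^az^j ,
\]
omitting the terms with $bj+a\ge s$.
We write each of the $ne$ coefficients of $\pi_X$ as $\sum_{j<\nu}c_j\beta^j$ modulo $p$, with $c_j\in\I$.
These digits $c_j$ form the check slices, and their number is
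\[
\rho=ne\nu=O(\theta n_0\Lambda^3)\le s\exp(-\Lambda^{0.02}).
\]

\emph{Products.}
At most $h+e\nu\le2h$ slices of each factor are attached to any one element of $G$.
For each $(a,a')\in\mathcal E$, we multiply every slice of $A$ attached to $a$ by every slice of $B$ attached to $a'$.
Thus
\[
N\le6hnD^2(2h)^2\le72\,s\,h^2D^2\le s\exp(\Lambda^{0.98}).
\]

\emph{Decoding.}
Let $X_1,\dots,X_k$ and $Y_1,\dots,Y_k$ be the polynomials of a row of $A$ and a column of $B$.
The linear combinations in Proposition~\ref{prop:sparse} do not depend on the data, so they commute with summation over the inner index.
Applied to the computed products, they give $\sum_lX_lY_l$ modulo $p$ and $u^n-1$.
Over the integers, this polynomial has degree at most $2b-2<n$ in $u$, and its coefficients have magnitude at most $ks\beta^2/4<p/2$.
It is therefore recovered exactly.
After the substitution $z=u^b$, the coefficient of $u^K$ is the required entry of $C_K$.
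\end{proof}

The proof uses only that the digits lie in $\I$, so it applies equally to the slices of~\cite{adfmt,ooy}.
An implementation that forms the diagonal sums exactly and then adds them in floating-point arithmetic would return the same bits with the new scheme.
Both the map from the digits to $\pi_X$ and the decoding step are linear modulo $p$, and they take a number of operations per entry that is polynomial in $s$.

\subsection{Fewer extra slices with algebraic digits}\label{sec:power}

If we give up the digit slices, then we can work with the group $\Z_2^r$, for which Lemma~\ref{lem:power} saves a power of the order.
The digits will be algebraic integers.

\begin{theorem}\label{thm:power}
For every $\gamma>0$ there are $\delta>0$ and $s_0$ such that for all $s\ge s_0$, $t\ge1$, and $k\le s^{\log s}$ there is an $s$-accurate scheme with $s_A=s_B\le s+s^{1-\delta}$ and $N\le s^{1+\gamma}$.
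\end{theorem}

\begin{proof}
\emph{Parameters.}
Fix $0<c<1/144$.
Let $\Lambda=\log s$ and $w=\lceil s^c\rceil$, and take $n=2^r$ with $s^{1-2c}\le n<2s^{1-2c}$.
Let $q_1,\dots,q_r$ be the first $r$ primes.
The ring $\mathcal O=\Z[\sqrt{q_1},\dots,\sqrt{q_r}]$ has the basis $\omega_a=\prod_iq_i^{a_i/2}$, $a\in\{0,1\}^r$, over $\Z$.
Each element has $n$ conjugates, obtained by changing the signs of the square roots.
Its coordinate at $a$, multiplied by $\omega_a\ge1$, is a signed average of these.
A bound on the conjugates is therefore a bound on the coordinates.

Let $W=\sum_a\omega_a$, so that $\log W=O(\Lambda^2)$, and let $M=\lfloor\beta^w/(4W^2)\rfloor$.
The $(M+1)^n$ elements with coordinates in $\{0,\dots,M\}$ lie in $[0,MW]$.
The difference of the two closest is an element $\alpha$ with $0<\alpha\le WM^{1-n}$ and with all conjugates at most $MW$ in magnitude.
Set $\eta=W^2M^{1-n}$.
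For large $s$ we have $\eta<1$ and
\begin{equation}\label{eq:eta}
\log_\beta(1/\eta)=nw\bigl(1-O(s^{-c}\Lambda^2)\bigr).
\end{equation}

\emph{Slices.}
Given $|x|\le1$, let $\xi\in\mathcal O$ have as coordinates the integers nearest to $x/(n\alpha\omega_a)$.
Then $|\xi-x/\alpha|\le W$.
In every other conjugate of $\xi$ the unrounded terms cancel, so its magnitude is at most $W$.
The \emph{digit} $\phi=\alpha\xi$ thus satisfies $|\phi-x|\le\eta$, and all its conjugates are at most $MW^2\le\beta^w/4$ in magnitude.
Each of its $n$ coordinates fits in $w$ slices.

Repeating the step with $(x-\phi)/\eta$, we obtain a polynomial $X=\sum_{j<h}\phi_jz^j$ with $|X(\eta)-x|\le\eta^h$.
Take the least $h$ with $\eta^h\le\beta^{-s}$.
By~\eqref{eq:eta}, $h=\Theta(s^c)$, and $X$ occupies $hnw=s+O(s^{1-c}\Lambda^2)$ slices.

Let $p$ be the least prime congruent to $1$ modulo $8q_1\cdots q_r\,kh\beta^{2w}$.
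Then $\nu:=\lceil\log_\beta p\rceil=O(w)$.
By quadratic reciprocity every $q_i$ is a nonzero square modulo $p$, so rescaling the basis identifies $\mathcal O/p\mathcal O$ with $\F[\Z_2^r]$.
We apply Lemma~\ref{lem:power} with $v=2$ and $\lambda=c\Lambda\le cr$.
This gives $R=2ns^{-c}$ and $d\le6\sqrt c\,r\le r/2$, and hence $D\le n^{H_2(6\sqrt c)}$, where $H_2$ is the binary entropy function.
Proposition~\ref{prop:sparse} applies with $e=O(\Lambda)$, and $\pi_X$ occupies $ne\nu=O(s^{1-c}\Lambda)$ further slices.

\emph{Products and decoding.}
We form products as in Theorem~\ref{thm:main}.
Each group element has $hw+e\nu=O(s^{2c})$ slices attached to it, so
\[
N\le6hnD^2\cdot O(s^{4c})=O\bigl(s^{1+3c+2H_2(6\sqrt c)}\bigr).
\]
The products give $\sum_lX_lY_l$ modulo $p$.
The coefficients of this polynomial have conjugates, and hence coordinates, of magnitude at most $kh\beta^{2w}/16<p/2$, so it is recovered exactly.
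Its value at $z=\eta$ differs from the exact inner product by at most $2k\beta^{-s}$.
It remains to choose $c$ with $3c+2H_2(6\sqrt c)<\gamma$ and to set $\delta=c/2$.
\end{proof}

\subsection{Discussion}

How much room do these theorems leave?
For $k\ge3$ and any slice width, Theorem~\ref{thm:lower}(b) shows that an $s$-accurate scheme with $s+\rho$ slices, where $\rho=o(s)$, needs $\Omega(s^2/(\rho+\log s))$ products.
The almost linear count in Theorem~\ref{thm:main} therefore cannot be made linear with $o(s)$ extra slices.
For the same reason, $\delta$ cannot exceed $\gamma$ in Theorem~\ref{thm:power} when $\gamma<1$.
We have not determined the optimal count when both factors have $s^{\tau}$ extra slices for a fixed $0<\tau<1$.

The scope of the results is limited in three ways.
The lower bounds concern schemes that apply the same functions to all entries of a scaled factor, and they do not cover algorithms that mix entries.
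The exact optimality of the triangle is proved only for slices much wider than INT8.
Finally, the thresholds $s_0$ that our proofs yield are far beyond any precision in use, and the new schemes read every product out of the integer unit separately.
We make no claim about run time, and we report no numerical experiments.

\section{Conclusion}

For entrywise schemes with wide slices, the triangle of products in the integer Ozaki scheme is the best that $s$ slices allow, whatever the slices contain.
The doubling of the slices in the schemes based on residues, on the other hand, is not needed for a subquadratic count.
For inner dimensions up to $s^{\log s}$ and $s\to\infty$, a vanishing fraction of check slices is enough to recover the same diagonal sums from $s^{1+o(1)}$ products.
We do not know whether $(1+\varepsilon)s$ slices of each factor allow $O(s)$ products for every fixed $\varepsilon>0$, or whether check slices can save products at the precisions that badly scaled binary64 matrices require.

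\end{document}
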